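# Data Placement with Writes: A Randomized 4-Approximation with Exact Cache Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data placement problem, copies of unit-length objects are stored in capacitated caches in a metric space, and the goal is to minimize storage and access costs. Baev, Rajaraman and Swamy gave a 10-approximation algorithm. They also gave a 14-approximation for the more general *connected* problem, in which writes are propagated along a Steiner tree for each object.

We give a randomized algorithm for the connected problem that respects all capacities and has expected cost at most 4 times the optimum. This is below the best published ratio, $1+2e\approx 6.44$, for the special case without writes. The algorithm is built on a deterministic ascending auction for that special case. The auction loses a factor of $12/5+\varepsilon$ on access cost and only $1+\varepsilon$ on storage cost.

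Both guarantees extend to objects of arbitrary lengths, if each cache may overflow by less than the largest length. They also hold when the capacities are replaced by a single matroid constraint.

## 1 Introduction

Replicating an object in a network makes it cheaper to read. Each replica, however, occupies space that another object could use, and it must be updated whenever the object is written. We study the model of Baev, Rajaraman and Swamy [2], which accounts for all three effects.

The input consists of caches $\mathcal F$, clients $\mathcal D$ and objects $\mathcal O$, with metric distances $c$ on $\mathcal F\cup\mathcal D$. Cache $i$ has room for $u_i$ objects, and placing object $o$ there costs $f_i^o\ge0$. Client $j$ requests object $o(j)$ with demand $d_j>0$. It pays $d_j$ times its distance to the nearest copy. The *data placement problem* is to minimize the sum of these storage and access costs.

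In the *connected data placement problem*, each object also has a root $r_o\in\mathcal F\cup\mathcal D$ and a write rate $M_o\ge 0$. A solution must join all copies of $o$ to $r_o$ by a Steiner tree $T_o$, at an additional cost of $M_o\,c(T_o)$. The root need not hold a copy. Setting every $M_o$ to zero gives back the first problem. We assume throughout that the instance is feasible.

**Our results and techniques.** Our main result is a randomized 4-approximation for connected data placement (Theorem 4.4). It strengthens the 10-approximation theorem of [2] in both ratio and generality, and it replaces the factor 14 proved there for the connected problem.

We first treat the problem without writes. Theorem 3.6 gives a deterministic algorithm whose cost is at most $(1+\varepsilon)(F+\frac{12}{5}C)$, where $F$ and $C$ are the storage and access costs of any fractional solution. The algorithm is an auction in which clients jointly buy copies and a full cache evicts the copy that paid least. Evictions destroy the ordering on which the usual analyses of greedy facility location rely. We instead charge each client against a weighted average of the offers it made at different moments, with weights chosen separately for each cache.

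The small loss on storage cost is what lets us handle writes. In Section 4 we build a backbone tree on a random sample of clients, and add to each storage cost the cost of reaching the backbone. We compare the auction's output with a *subset* of the optimal copies, which automatically respects the capacities.

Section 5 treats object lengths and matroid constraints. Our methods do not cover the variant in [2] that bounds the number of copies of each object in addition to the cache capacities.

**Related work.** Baev and Rajaraman [1] obtained a ratio of 20.5 for data placement, and [2] reduced it to 10. Swamy [16] obtained 8 by a reduction to matroid median. Krishnaswamy, Li and Sandeep [15] obtained about 7.081 for matroid median, stated without opening costs. Most recently, Etesami [9] obtained $1+2e$ for data placement. All of these algorithms round an LP solution. We know of no published improvement on the factor 14 for the connected problem.

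Data placement contains metric $k$-median: take unit caches and add $|\mathcal F|-k$ objects of negligible demand. The hardness threshold $1+2/e$ of Jain, Mahdian and Saberi [13] therefore applies to both problems.

### 1.1 Relationship with earlier techniques

Ascending prices with eviction go back to Kelso and Crawford [14] and Bertsekas [3]. The matroid exchange rule in Section 5 resembles those of streaming algorithms such as [6]. Our offers modify those of the greedy algorithm of Jain et al. [12]. Other modified offers, including ones with scaled distances, appear in [4, 7].

The plan of Section 4 is the one Grandoni and Rothvoß [10] used for uncapacitated connected facility location. It builds on random sampling [11] and on the core detouring argument of Eisenbrand, Grandoni, Rothvoß and Schäfer [8]. Inequality (5) below is a Poisson form of that argument, and the maximum of its right-hand side is their constant $0.807$. To reach the factor 4, we offset that maximum edge by edge against savings in the backbone, and we thin the sample in the analysis.

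## 2 An LP relaxation

Let $G_o$ be the set of clients that request $o$. We discard objects without clients and ignore caches of capacity zero. We use the relaxation of [2], with the harmless normalizations $\sum_i x_{ij}=1$ and $y\le 1$:

$$
\sum_i x_{ij}=1\quad\forall j,\qquad 0\le x_{ij}\le y_i^{o(j)}\le 1\quad\forall i,j,\qquad \sum_o y_i^o\le u_i\quad\forall i. \tag{P}
$$

Write $F(y)=\sum_{i,o}f_i^oy_i^o$ and $C(x)=\sum_{i,j}d_jc_{ij}x_{ij}$. Let

$$Z=\min\Bigl\{F(y)+\tfrac{12}{5}C(x):(x,y)\text{ satisfies (P)}\Bigr\}.$$

The algorithm uses only the value $Z$. We write $a^+=\max(a,0)$, and $c(v,A)$ for the distance from $v$ to a set $A$, with $c(v,\emptyset)=\infty$.

## 3 The auction

### 3.1 Overview of the algorithm

Every stored copy carries a *fee*, which is fixed when the copy is bought. The *price* $p_i$ of cache $i$ is the smallest fee in it if it is full, and zero otherwise. A copy is bought when the clients' offers cover its storage cost and a fee slightly above the current price.

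At the end, the clients pay for their access costs and for the surviving copies, fees included. We show that they pay at most $Z+\sum_i p_iu_i$, up to a small error. The fees total at least $\sum_i p_iu_i$, so the prices cancel.

### 3.2 Obtaining a placement and prices

**Step I: Adding spare caches.** Fix $0<\varepsilon\le1$. If $Z>0$, let $\Lambda=3Z$. Otherwise let $\Lambda$ be the least positive number among $1$, the $f_i^o$ and the $d_jc_{ij}$. Put
$$\delta=\frac{\varepsilon\Lambda}{3|\mathcal F||\mathcal O|}.$$
At the location of each client $j$, add a *spare* cache of capacity one. It can store only $o(j)$, at storage cost $\Lambda$. Spare caches keep the prices bounded, and we will see that the output uses none of them.

**Step II: Buying copies.** Start with all caches empty, and let $S_o$ denote the set of caches currently storing $o$. For an object $o$ and a level $t\ge0$, define
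$$b^t(v)=\min\{t,\;c(v,S_o)\}$$
at every point $v$. For a cache $i$ that can store $o$, the *offer* and the *asking price* are, respectively,
$$\sum_{j\in G_o}d_j\bigl(b^t(j)-2c_{ij}\bigr)^+\qquad\text{and}\qquad f_i^o+p_i+\delta .$$
The offer is continuous, nondecreasing and piecewise linear in $t$. It vanishes at $t=0$, and it vanishes for all $t$ if $i\in S_o$.

Call $o$ *active* if one of its offers reaches the asking price at some level. While there is an active object $o$, do the following.

1. Find the least such level, and a cache $i$ whose asking price is reached there.
2. Store $o$ in $i$ with fee $p_i+\delta$.
3. If $i$ now exceeds its capacity, evict a copy of least fee.

An object with no copy is always active, so every object is stored when the loop ends.

**Lemma 3.1** *Prices never decrease, the auction takes time polynomial in the input size and $1/\varepsilon$, and the final fees total at least $\sum_i p_iu_i$.*

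**Proof :** A full cache stays full, and every new fee exceeds the current price. This gives the first and third claims.

At the level of any purchase, no offer for that object exceeds its asking price. If the spare cache of a client $j\in G_o$ is empty, this gives $d_jb^t(j)\le\Lambda+\delta$. If it is occupied, then $b^t(j)=0$. Hence no fee exceeds $|\mathcal D|(\Lambda+\delta)$.

After an eviction, the price of the cache is at least the evicted fee. Successive purchases of the same pair $(i,o)$ therefore have fees that increase by at least $\delta$. So each pair is bought at most $|\mathcal D|(1+\Lambda/\delta)$ times. All fees are multiples of $\delta$, so all numbers have polynomial size. ∎

### 3.3 Bounding the costFix an object $o$, and let $p$ denote the final prices. List the final copies $s_1,\dots,s_k$ of $o$ in the order of their last purchases. Let $b_l$ be the function $b^t$ used in the last purchase of $s_l$, and let $b_{k+1}=c(\cdot,S_o)$.

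Each $b_l$ is 1-Lipschitz. Since $s_h$ stays in place after its last purchase,
$$b_l(v)\le c(v,s_h)\qquad\text{for all }h<l. \tag{1}$$
Since prices only rise and $o$ is inactive at the end,
$$\sum_{j\in G_o}d_j\bigl(b_l(j)-2c_{ij}\bigr)^+\le f_i^o+p_i+\delta\qquad\text{for all }i\in\mathcal F,\ l\le k+1. \tag{2}$$

Define the *charge* of $j\in G_o$ as
$$\alpha_j=c(j,S_o)+\sum_{l\le k}\bigl(b_l(j)-2c(j,s_l)\bigr)^+ .$$
Then $\sum_{j\in G_o}d_j\alpha_j$ is exactly the sum of the access costs, storage costs and fees of $o$.

Let $h$ be the first index whose term in this sum is positive, and put $g=c(j,s_h)$. If there is no such index, put $h=k+1$ and $g=0$.

**Lemma 3.2** *We have $\alpha_j\le b_h(j)-g$ and $2g\le b_h(j)$.*

**Proof :** Only the first claim for $h\le k$ needs an argument. Let $g_1=g,g_2,\dots,g_m$ be the distances from $j$ to the copies with positive terms, in order. The first term equals $b_h(j)-2g_1$. By (1), the $n$th term is at most $g_{n-1}-g_n$ for $n\ge2$. Finally, $c(j,S_o)\le g_m$. Adding these bounds proves the claim. ∎

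The next two inequalities determine the constant $12/5$.

**Lemma 3.3** *Let $g,c\ge0$ and $z>0$ satisfy $2g\le z+2c$, and suppose that $q=(g+\frac25c)/z$ lies in $(0,1)$. Then*
$$\ln\frac{z+c}{g+c}-\frac1{15}\ge 1-q .$$

**Proof :** Put $t=c/z$ and
$$v=\frac{z+c}{g+c}=\frac{1+t}{q+3t/5}.$$
The hypotheses give $5(2q-1)/14\le t\le 5q/2$. We use the inequality $\ln v\ge\ln v_0+1-v_0/v$, valid for all $v_0>0$, followed by AM–GM.

If $q\le 3/5$, then $v$ is nonincreasing in $t$, so $v\ge(5q+2)/(5q)$. Taking $v_0=2$ gives
$$\ln v+q\ge\ln2-\frac75+\frac4{5q+2}+\frac{5q+2}5\ge\ln 2-\frac75+2\sqrt{4/5}>1.08 .$$

If $q>3/5$, then $v$ is increasing in $t$, so $v\ge(10q+9)/(20q-3)$. Taking $v_0=4/3$ gives
$$\ln v+q\ge\ln\frac43-\frac{77}{30}+\frac{28}{10q+9}+\frac{10q+9}{10}\ge\ln\frac43-\frac{77}{30}+2\sqrt{14/5}>1.067 .$$

Both bounds exceed $16/15$. ∎

**Lemma 3.4** *If $z>0$ and $z+1=\theta_0<\theta_1<\dots<\theta_m$, then*
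$$\sum_{n=1}^m\Bigl(\ln\frac{\theta_n}{\theta_{n-1}}-\frac1{15}\Bigr)^+\min\bigl\{z,\,(z+3-\theta_n)^+\bigr\}\le\frac25 .$$

**Proof :** Deleting a point whose term is zero cannot decrease the sum. So whenever convenient we may assume that all terms are positive.

First consider such a sum starting from an arbitrary $\theta_0\in[3,z+3]$. Put $\Delta_n=z+3-\theta_n$ and $\Delta=\Delta_0$. Let $a_n=\Delta_{n-1}-\Delta_n$ for $n\le m$ and $a_{m+1}=\Delta_m$, so that $\sum_n a_n=\Delta$. Since $\ln(\theta_n/\theta_{n-1})\le a_n/3$, three times the sum is at most
$$\sum_{n\le m}\Bigl(a_n-\frac15\Bigr)\Delta_n=\frac{\Delta^2}2-\sum_{n\le m+1}\Bigl(\frac{a_n^2}2+\frac{n-1}5a_n\Bigr).$$
Add and subtract $0.52\sum_n a_n$, and maximize over each $a_n\ge0$ separately. The right-hand side is then at most
$$\frac{\Delta^2}2-0.52\,\Delta+\frac{0.52^2+0.32^2+0.12^2}2 .$$
Hence the sum is at most
$$\Psi(\Delta):=\frac{\Delta^2-\Delta}6-\frac{\Delta}{150}+0.065 .$$

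Now let $\theta_0=z+1$. If $z\ge2$, we are done, because $\Psi(2)=0.385$. So suppose that $z<2$, $m\ge1$, and all terms are positive.

Among the points $\theta_n\le3$ with $n\ge1$, delete all but the last. This does not decrease the sum, since they all have multiplier $z$. If such a point remains, move it up to $3$. This does not decrease the sum either, since the next multiplier is at most $z$.

We may thus assume that $\theta_1\ge3$ and that the first term is positive. Put $\Delta=z+3-\theta_1\in(0,z]$. Then
$$\frac{\theta_1}{\theta_0}=1+\frac{2-\Delta}{1+z}\le\frac3{1+\Delta},
\qquad
\ln\frac3{1+\Delta}-\frac1{15}\le0.339+\frac{1-\Delta}{1+\Delta}.$$
The remaining terms total at most $\Psi(\Delta)$. Moreover,
$$\frac{\Delta(1-\Delta)}{1+\Delta}+\frac{\Delta^2-\Delta}6=\frac{1-\Delta}3-\frac{(1-\Delta)^2(2-\Delta)}{6(1+\Delta)}\le\frac{1-\Delta}3 .$$
The whole sum is therefore at most
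$$\frac13+0.065+\Bigl(0.339-\frac13-\frac1{150}\Bigr)\Delta<\frac25 . \qquad∎$$

**Lemma 3.5** *For each cache $i\in\mathcal F$ there are weights $\lambda_1,\dots,\lambda_{k+1}\ge0$ of sum one such that, for every $j\in G_o$,*
$$\alpha_j\le\frac{12}5c_{ij}+\sum_l\lambda_l\bigl(b_l(j)-2c_{ij}\bigr)^+ .$$

**Proof :** Let $v_l=b_l(i)$ and $V_l=\max_{l'>l}v_{l'}$, with $V_{k+1}=0$. Define
$$\omega_l=\begin{cases}1&\text{if }V_l=0,\\[2pt] \bigl(\ln(v_l/V_l)-\frac1{15}\bigr)^+&\text{otherwise,}\end{cases}$$
where $\ln0=-\infty$. In order of $l$, set
$$\lambda_l=\min\Bigl\{\omega_l,\;1-\sum_{l'<l}\lambda_{l'}\Bigr\}.$$
These weights sum to one because $\omega_{k+1}=1$.

Fix $j$, with $h$ and $g$ as in Lemma 3.2. Write $c=c_{ij}$ and $z=b_h(j)-2c$. It suffices to show that
$$\sum_l\lambda_l\bigl(b_l(j)-2c\bigr)^+\ge z-g-\tfrac25c , \tag{3}$$
and we may assume that the right-hand side is positive. The Lipschitz property gives $v_h\ge z+c$.

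*Case 1: $\lambda_h=\omega_h$.* Here the term $\lambda_hz$ alone suffices. This is clear if $V_h=0$. Otherwise $h\le k$, and (1) gives $0<V_h\le c(i,s_h)\le g+c$. Lemma 3.3 then yields $\omega_hz\ge z-g-\frac25c$.

*Case 2: $\lambda_h<\omega_h$.* Now $\sum_{l\le h}\lambda_l=1$. Since $b_l(j)\ge v_l-c$, the left-hand side of (3) is at least
$$z-\sum_{l<h}\omega_l\min\bigl\{z,\,(z+3c-v_l)^+\bigr\}. \tag{4}$$
For $l<h$ we have $V_l\ge v_h\ge z+c>0$. List the indices $l<h$ with $\omega_l>0$ from last to first, as $l_1,l_2,\dots$. Put $\theta_0=z+c$ and $\theta_n=v_{l_n}$. Then $\theta_n>V_{l_n}\ge\theta_{n-1}$, so
$$\omega_{l_n}\le\ln(\theta_n/\theta_{n-1})-\tfrac1{15}.$$
If $c=0$, the sum in (4) vanishes. If $c>0$, divide all lengths by $c$ and apply Lemma 3.4 to bound that sum by $\frac25c$. This proves (3). ∎

**Theorem 3.6** *For the data placement problem and any $0<\varepsilon\le1$, a deterministic algorithm running in time polynomial in the input size and $1/\varepsilon$ finds a feasible placement of cost at most*
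$$(1+\varepsilon)\Bigl(F(y)+\tfrac{12}5C(x)\Bigr)$$
*for every solution $(x,y)$ of (P).*

**Proof :** Let $(x,y)$ attain $Z$. Multiply the inequality of Lemma 3.5 by $d_jx_{ij}$, and sum over all $i$ and $j$. The weights depend only on the cache and the object. So $x_{ij}\le y_i^{o(j)}$ and (2) give
$$\sum_jd_j\alpha_j\le\tfrac{12}5C(x)+\sum_{i,o}y_i^o\bigl(f_i^o+p_i+\delta\bigr)\le Z+\sum_ip_iu_i+\frac{\varepsilon\Lambda}3 .$$
The left-hand side is the cost of the placement plus the total fee. By Lemma 3.1, the cost is at most $Z+\varepsilon\Lambda/3$. This is less than $\Lambda$, so no spare cache is used.

If $Z>0$, the bound equals $(1+\varepsilon)Z$. If $Z=0$, the choice of $\Lambda$ forces the cost to be zero. ∎

## 4 The connected data placement problem

We use one external result: for every fixed $\eta>0$, metric Steiner tree has a deterministic polynomial-time $(\ln4+\eta)$-approximation algorithm [5]. We fix its ratio to be $\rho=1.387$. Let $\gamma=0.72$.

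The algorithm has four steps. Objects with $M_o=0$ skip the first two and use the backbone $\{r_o\}$.

1. Mark each $j\in G_o$ independently with probability $1-e^{-m_j}$, where $m_j=\gamma d_j/M_o$. Let $X_o$ be the set of marked clients.
2. For every $j\in X_o\cup\{r_o\}$ and every point $z$, take the union of a minimum Steiner tree on $\{r_o,j,z\}$ and a $\rho$-approximate Steiner tree on $(X_o\setminus\{j\})\cup\{z\}$. The *backbone* $B_o$ is a spanning tree of the cheapest such union.
3. Run the algorithm of Theorem 3.6 on all objects together, with $\varepsilon=1/500$ and storage costs $f_i^o+M_o\,c(i,B_o)$. We call the second term the *surcharge*.
4. Join each copy of $o$ to the nearest vertex of $B_o$.

The result is feasible, and the surcharges pay for the last step.

For the analysis, fix an optimal solution and an object $o$ with $M_o>0$, and drop the index $o$. Let $T^*$ be its optimal tree, rooted at $r$. Let $F^*$, $C^*$ and $U^*=M\,c(T^*)$ be its storage, access and update costs. Client $j$ uses cache $i(j)$, at distance $c_j$.

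Arrange the clients of $o$ around a circle, in the order in which a depth-first search of $T^*$ first visits their caches. Give client $j$ an arc of length $m_j$, and let $W=\sum_jm_j$. Place a unit-rate Poisson process on the circle. We may regard $j$ as marked exactly when its arc contains a Poisson point.

For an edge $e$ of $T^*$, the clients whose caches lie below $e$ occupy a single arc. We call it the *inner arc* of $e$, and its complement the *outer arc*. Their lengths are denoted by $a$ and $a'$. Define
$$\sigma_e=\begin{cases}0&\text{if the inner arc has no point,}\\ 1&\text{if the inner arc has a point and the outer arc has at most one,}\\ \rho&\text{otherwise.}\end{cases}$$

**Lemma 4.1** $\;c(B)\le\sum_{e\in T^*}\sigma_ec_e+\rho\sum_{j\in X}c_j$.

**Proof :** If there are at most two points, one candidate in step 2 is a minimum Steiner tree on $X\cup\{r\}$. The edges with $\sigma_e>0$, together with the edges $(j,i(j))$ for $j\in X$, connect this set. The bound follows.

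If there are at least three points, the edges with $\sigma_e=1$ form a possibly empty path starting at $r$. Let $z$ be its other end. At most one point belongs to a client whose cache is outside the subtree of $z$. Let $j$ be that client, or $r$ if there is none.

The set $\{r,j,z\}$ can be connected by edges with $\sigma_e\ge1$ that are not below $z$, plus the edge $(j,i(j))$ if that client exists. The other marked clients can be connected to $z$ by their own access edges and by edges below $z$ with $\sigma_e=\rho$. The candidate $(j,z)$ therefore satisfies the bound. ∎

We now choose a random subset $K$ of the optimal copies. Call the gap between consecutive points on the circle *short* if its length is at most $1/5$, and *long* otherwise.

- If $W\le4/5$, or if there are no points, let $K=\{i(j_0)\}$, where $j_0$ is drawn with probability $m_{j_0}/W$. We call this the *fallback*.
- Otherwise, keep each point whose counterclockwise gap is long. If all gaps are short, keep one arbitrary point. Let $K$ consist of the caches of the clients that own kept points.

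Think of the arc of client $j$ as mass $m_j$ located at $i(j)$. Suppose that all mass is moved to $K$, and let $\varphi_e$ be the net mass crossing the edge $e$ of $T^*$. Distance to $K$ is a 1-Lipschitz function that vanishes on $K$. Summing its changes along the edges gives $\sum_jm_j\,c(i(j),K)\le\sum_ec_e|\varphi_e|$. The access cost of $K$ is therefore at most
$$C^*+\frac M\gamma\sum_ec_e|\varphi_e| .$$

**Lemma 4.2** *Suppose that $W>4/5$. The expected number of kept points in the arc of $j$ is at most $0.82\,m_j$. Moreover, the mass can be moved to $K$ so that every edge $e$ satisfies*
$$\mathbb E|\varphi_e|\le0.777+\tfrac12\bigl(s^2+s-\tfrac32\bigr)e^{-2s},\qquad s=\min(a,a').$$

**Proof :** Condition on a point at a given position. Its counterclockwise gap is long with probability $e^{-1/5}<0.8188$. For all gaps to be short, each of the next four arcs of length $1/5$ must contain a point. This has probability $(1-e^{-1/5})^4<0.0011$. Integrating over the arc of $j$ proves the first claim.

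We move the mass in two stages.

*First stage.* Send each position on the circle to the cache of its nearest point. If there is no point, send it to $i(j_0)$. Let $\varphi_e^0$ be the resulting net flow. The calculation is symmetric in the two arcs, so assume that $a\le a'$.

If only the inner arc is empty, then $|\varphi^0_e|=a$. If only the outer arc is empty, then $|\varphi^0_e|=a'$. If neither is empty, then $|\varphi^0_e|=|I-I'|/2$. Here $I$ is the total length of the inner arc before its first point and after its last, and $I'$ is defined likewise for the outer arc.

Let $G(t)=1-(1+t)e^{-t}$. The probability that the inner arc is nonempty and $I\le t$ is $G(t)$ for $t<a$, and $1-e^{-a}$ for $t\ge a$. The two arcs are independent. So the outcomes with at least one point contribute
$$
\begin{aligned}
&ae^{-a}(1-e^{-a'})+a'e^{-a'}(1-e^{-a})\\
&\quad+\frac12\int_0^aG\,\bigl(2-2G-e^{-a}-e^{-a'}\bigr)\,dt+\frac{1-e^{-a}}2\int_a^{a'}\bigl(1-G-e^{-a'}\bigr)\,dt
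\end{aligned}
$$
to $\mathbb E|\varphi_e^0|$. We have
$$\int_a^\infty(1-G)\,dt=(2+a)e^{-a},\qquad \int_0^aG(1-G)\,dt=\tfrac34-(2+a)e^{-a}+\tfrac14(2a^2+6a+5)e^{-2a}.$$
With these, the contribution simplifies to
$$\tfrac34+\tfrac12\bigl(a^2+a-\tfrac32\bigr)e^{-2a}-2ae^{-W}.$$
The outcome with no points contributes $e^{-W}\cdot2aa'/W\le2ae^{-W}$. Hence
$$\mathbb E|\varphi_e^0|\le\tfrac34+\tfrac12\bigl(s^2+s-\tfrac32\bigr)e^{-2s}. \tag{5}$$

*Second stage.* Forward the load of each discarded point counterclockwise to the first kept point.

If all gaps are short, we simply use $|\varphi_e|\le W$. This event contributes at most
$$W(1-e^{-1/5})^{\lfloor5W\rfloor}<0.0011 .$$

Otherwise, consider one endpoint of the inner arc. Forwarded mass crosses it only if the gap containing it is short, which has probability $G(1/5)<0.0176$. The amount that crosses is half of that gap, plus the clockwise distance $L$ from the end of that gap to the midpoint of the next long gap.

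Condition on the short gap, and couple the rest of the circle with a Poisson process on an infinite ray. When a long gap exists on the circle, the first one is the first long gap on the ray, possibly truncated. So $L$ is at most its counterpart on the ray. There, the initial short gaps have expected total length $e^{1/5}-\frac65$, and the first long gap has expected length $\frac65$.

The expected mass forwarded across the endpoint is therefore at most
$$0.0176\Bigl(\tfrac1{10}+e^{1/5}-\tfrac65+\tfrac35\Bigr)<0.0128 .$$
There are two endpoints, and $2(0.0128)+0.0011<0.027$. Adding this to (5) completes the proof. ∎

Let $Q$ be the sum of $M\,c(B)$, the storage cost of $K$ including surcharges, and $12/5$ times the access cost of $K$.

**Lemma 4.3** $\;\mathbb E\,Q\le F^*+3.99\,(C^*+U^*)$.

**Proof :** The original storage cost of $K$ is at most $F^*$. The backbone contains every marked client, so a kept point of client $j$ causes a surcharge of at most $Mc_j$. The backbone also contains $r$, so the fallback causes a surcharge of at most $M\,c(T^*)$.

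Since $M\sum_jm_jc_j=\gamma C^*$, Lemmas 4.1 and 4.2 bound the coefficient of $C^*$ in $\mathbb E\,Q$ by
$$\tfrac{12}5+\gamma(\rho+0.82)<3.99 .$$
Since $12/(5\gamma)=10/3$, the coefficient of $Mc_e$ is at most
$$\mathbb E\sigma_e+\Pr[\text{fallback}]+\tfrac{10}3\,\mathbb E|\varphi_e| . \tag{6}$$

If $W\le4/5$, then $\mathbb E|\varphi_e|=2aa'/W\le2/5$. So (6) is at most $\rho+1+\frac43<3.99$.

Now let $W>4/5$, and put $\xi(s)=\frac53(s^2+s-\frac32)e^{-2s}$. We have $\rho+\frac{10}3(0.777)=3.977$. By Lemma 4.2, it therefore suffices to show that
$$\mathbb E\sigma_e+e^{-W}+\xi(s)\le\rho .$$

*Case 1: $a\le a'$.* Here $\mathbb E\sigma_e\le\rho(1-e^{-a})$ and $e^{-W}\le e^{-2a}$. The claim follows from
$$e^{-2a}+\xi(a)=\tfrac53\bigl(a^2+a-0.9\bigr)e^{-2a}\le\tfrac53\bigl(4e^{-2}+e^{-1.9}\bigr)e^{-a}<\rho e^{-a}.$$

*Case 2: $a'<a$.* Here $s=a'$ and $\mathbb E\sigma_e=(1-e^{-a})\rho'$, where
$$\rho'=\rho-(\rho-1)(1+s)e^{-s}\ge1 .$$
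Thus $\mathbb E\sigma_e+e^{-W}\le\rho'$. The inequality $(s-2)^2\ge0$ is equivalent to $s^2+s-\frac32\le\frac76(1+s)(s-\frac57)$. Also, $(s-\frac57)e^{-s}\le e^{-12/7}$. Hence
$$\xi(s)\le\tfrac{35}{18}e^{-12/7}(1+s)e^{-s}<0.36\,(1+s)e^{-s}<\rho-\rho' . \qquad∎$$

**Theorem 4.4** *There is a randomized polynomial-time algorithm for connected data placement that always respects the cache capacities and has expected cost at most 4 times the optimum.*

**Proof :** Choose $K_o$ as above for each object with $M_o>0$. If $M_o=0$, let $K_o$ contain all optimal copies of $o$; the bound of Lemma 4.3 is then immediate.

Together, these sets form a subset of the optimal placement, and each is nonempty. So in every outcome they give a solution of (P). By Theorem 3.6, the algorithm's total cost is at most $1.002\sum_oQ_o$. By Lemma 4.3, its expectation is at most $3.998$ times the optimum.

The marking probabilities can be rounded to polynomially many bits. Indeed, for input size $N$, the bounds above give $\sum_oQ_o\le2^{\mathrm{poly}(N)}\cdot\mathrm{OPT}$ in every outcome. The rounding error thus fits within the remaining slack. ∎

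## 5 Extensions

The analysis of the auction uses the capacities only through three facts:

1. Prices never decrease.
2. Buying back an evicted copy requires a fee larger by at least $\delta$.
3. The final fees cover the price of any feasible fractional placement.

Section 4 needs, in addition, only that the capacity constraints survive the removal of copies.

**Non-uniform object lengths.** Suppose that object $o$ has length $l_o>0$, that $u_i$ bounds the total length in cache $i$, and that access costs are multiplied by lengths. Deciding feasibility is now NP-complete [2], so some overflow must be allowed. With an overflow of $\max_ol_o$, the ratios obtained in [2] are 10 without writes and 14 with writes.

**Theorem 5.1** *For objects of arbitrary lengths, the cost bounds of Theorems 3.6 and 4.4 hold, with each cache $i$ storing total length less than $u_i+\max_ol_o$. The comparison is with solutions that respect the capacities.*

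**Proof :** Absorb the lengths into the demands, and use the constraints $\sum_ol_oy_i^o\le u_i$ in (P). The *rate* of a copy is its fee divided by its length. Call a cache full if its load is at least $u_i$. Let $p_i$ be its least rate if it is full, and zero otherwise. A spare cache has capacity equal to the length of its object.

A new copy of $o$ pays the fee $l_op_i+\delta$. After a purchase, repeatedly evict the copy of least rate, breaking ties by a fixed order, as long as the cache remains full without it. The resulting load is less than $u_i+\max_ol_o$.

Prices never decrease, and an evicted copy has rate at most the new price. The fees in cache $i$ total at least $p_iu_i\ge\sum_oy_i^ol_op_i$. The three facts therefore hold, with $l_op_i$ in place of $p_i$ in (2). ∎

**Matroid constraints.** Suppose instead that the set of stored pairs $(i,o)$ must be independent in a matroid on $\mathcal F\times\mathcal O$. For example, this allows nested quotas on caches, regions and the whole network.

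**Theorem 5.2** *Theorems 3.6 and 4.4 hold when the cache capacities are replaced by one matroid constraint, given by an independence oracle.*

**Proof :** Delete loops, and require $y$ to lie in the matroid polytope. Spare copies are unconstrained. Let $S_{\ge t}$ be the set of stored pairs with fee at least $t$. Define the price of a pair $e$ by
$$p(e)=\max\bigl(\{0\}\cup\{t>0:e\in\operatorname{span}(S_{\ge t})\}\bigr).$$
A new pair pays the fee $p(e)+\delta$. If it creates a circuit, evict a pair of least fee on that circuit. That fee equals the old value of $p(e)$.

The evicted pair remains spanned by pairs of at least its fee. Hence no set $\operatorname{span}(S_{\ge t})$ ever shrinks, which gives the first two facts. For the third,
$$\sum_ey_e\,p(e)=\int_0^\infty y\bigl(\operatorname{span}(S_{\ge t})\bigr)\,dt\le\int_0^\infty|S_{\ge t}|\,dt ,$$
and the last integral is the total fee. ∎
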